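# Stochastic Push-Pull Has Polynomial Smoothed Complexity over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze SAB–TV, the stochastic AB/Push-Pull method, on an arbitrary sequence of directed graphs to which each missing link is added with probability $\varepsilon$ in each round. The existing guarantees can be exponential in the number $n$ of agents, and they can remain superpolynomial after this perturbation. We prove that the unmodified method needs only polynomially many rounds. With uniform weights, the bound does not grow with $n$, and its leading noise term decreases as $1/n$. For fixed $n\ge6$ and a fixed, sufficiently large condition number, the best linear rate that a constant step-size can guarantee is $1-\Theta(\varepsilon^3)$. The perturbation does not rescue push-sum methods: Push-DIGing and ADD-OPT remain exponentially slow even with about $n/5$ random links per round.

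**Index Terms.** Distributed stochastic optimization, gradient tracking, directed networks, smoothed analysis, lower bounds

## I. Introduction

Devices that train a common model over wireless links often communicate in one direction only, with neighbors that change over time. Two families of methods serve this setting. Push-sum methods divide each iterate by a running estimate of a Perron vector. They include stochastic gradient-push [6], Push-DIGing [7], ADD-OPT [8] and S-ADDOPT [9]. AB/Push-Pull [2], [3] avoids the division by combining row- and column-stochastic weights. It was extended to time-varying graphs in [4], [5]. Nguyen, Nguyen and Nedić [1] introduced its stochastic version for such graphs, SAB–TV, motivated in part by the instability of Perron vector estimation.

The theory does not explain why this method is fast in experiments. The step-sizes and rates in [1], [5] depend on the smallest entries of stochastic vectors generated by the weights, and these entries can be exponentially small in $n$. Even the averaging step alone can take exponential time on directed networks [10]. This leaves two questions. Are the bad graph sequences fragile? And does avoiding the division bring a provable advantage?

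Polynomial bounds are known for doubly stochastic weights [7], where linear speedup also holds [11]. On static digraphs, Push-Pull achieves linear speedup [12], and repeated gossip rounds reduce the effect of imbalance on Push-DIGing [13]. On time-varying digraphs, [14] treats nonconvex costs. Wang, He, Alghunaim and Yuan [15] find the leading noise term on periodic networks and show that linear speedup can fail. To our knowledge, no earlier bound for SAB–TV is polynomial on a general class of time-varying networks with exponential imbalance.

We use smoothed analysis, introduced by Spielman and Teng [16]. Dinitz, Fineman, Gilbert and Newport [17] applied it to dynamic undirected graphs and showed, among other things, that exponential hitting times are fragile. Fast mixing does not settle our questions, because the perturbed weights can remain extremely unbalanced.

**Contribution.** We answer both questions, under the assumptions of [1] on the costs and the oracle.

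1. SAB–TV has polynomial complexity on every graph sequence perturbed by random links (Theorem 1). With uniform weights, the step-size and the rate can be chosen independently of $n$, and linear speedup holds up to a factor depending only on $\varepsilon$.
2. For fixed $n$, the exponent $3$ of $\varepsilon$ in the linear rate is optimal (Theorem 2).
3. In the same model, the standard push-sum methods can need exponential time, both in mean square (Theorem 3) and in probability (Theorem 4).

The proof borrows three ideas: averaging with Perron vectors of the *expected* matrices, as in the gossip analysis of [3]; correcting the average through a Poisson equation, as in [15]; and the Doeblin–Dobrushin coupling [18]. The new step is to remove a uniform component from the expected matrix before solving the Poisson equation. The solution is then nonnegative, so that the descent and the tracking error in each round scale with the same quantity.

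**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_j$ for the $j$-th unit vector. A bold symbol such as $\mathbf x_k$ stacks the agents' vectors $x_k^i\in\mathbb R^p$ as rows, and $\phi^{\mathsf T}\mathbf x=\sum_i\phi_ix^i$. For a random vector, $\|u\|_{\mathbb E}=(\mathbb E\|u\|^2)^{1/2}$. The letter $C$ denotes absolute constants.

## II. Stochastic AB/Push-Pull over Perturbed Networks

### A. Problem Formulation

A group of $n\ge2$ agents seeks the minimizer $x^*$ of $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^p$. Agent $i$ has access to $f_i$ only.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.

The individual costs need not be convex. We put $\kappa=L/\mu$.

**Assumption 2.** In round $k$, agent $i$ observes $g_k^i=g_i(x_k^i,\xi_k^i)$. The samples $\xi_k^i$ are independent of each other and of the graphs. For every $x$, the vector $g_i(x,\xi_k^i)-\nabla f_i(x)$ has mean zero and second moment at most $\sigma^2$.

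**Assumption 3.** The graph $\mathbb G_k$ of round $k$ contains all self-loops. Every other directed link is present with probability at least $\varepsilon>0$, independently over links and rounds.

The probabilities are otherwise arbitrary. They may depend on the link and the round, may equal $1$, and are unknown to the agents. In the main example, an adversary who knows the costs and the algorithm fixes a sequence of *base* graphs. Each missing link is then added as an *extra* link with probability $\varepsilon$. The choice $\varepsilon=n^{-2}$ adds at most one link per round on average. The base graphs need not be connected.

### B. The SAB–TV Algorithm

From deterministic initial points $\mathbf x_0$ and $\mathbf y_0=\mathbf g_0$, the method of [1] iterates

$$\mathbf x_{k+1}=A_k\mathbf x_k-\alpha\mathbf y_k,\qquad \mathbf y_{k+1}=B_k\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k. \tag{1}$$

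**Assumption 4.** The matrix $A_k$ is row-stochastic and $B_k$ is column-stochastic. Their $(i,j)$ entries are at least $a>0$ if $\mathbb G_k$ contains the link $j\to i$, and are zero otherwise. Row $i$ of $A_k$ depends only on $k$ and the in-neighbors of $i$. Column $j$ of $B_k$ depends only on $k$ and the out-neighbors of $j$.

The weights are *uniform* if the positive entries are equal within each row of $A_k$ and within each column of $B_k$. Two numbers will summarize the network.

**Lemma 1.** *Let $(\delta,M)=(a\varepsilon,n)$ for general weights, and $(\delta,M)=(\varepsilon/2,\min\{n,2/\varepsilon\})$ for uniform weights. Then, for all $k,i,j$,*

$$\mathbb E\sum_u\min\{[A_k]_{iu},[A_k]_{ju}\}\ge\delta,\qquad \mathbb E\sum_u\min\{[B_k]_{ui},[B_k]_{uj}\}\ge\delta, \tag{2}$$

$$\mathbb E[B_k]_{ij}\ge\frac\delta n,\qquad \|[A_k]_{ij}\|_{\mathbb E}\le\frac Mn,\qquad\|[B_k]_{ij}\|_{\mathbb E}\le\frac Mn. \tag{3}$$

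*Proof.* For general weights, the term $u=j$ gives (2), and (3) is immediate.

For uniform weights and $i\ne j$, let $N_i,N_j$ be the in-neighborhoods, including the agents themselves. The first sum in (2) is at least $|N_i\cap N_j|/|N_i\cup N_j|$. A node belongs to the two sets independently, with probabilities $p_1,p_2\ge\varepsilon$. Given the union, each of its nodes therefore lies in the intersection with probability $(1/p_1+1/p_2-1)^{-1}\ge\varepsilon/2$. The same argument applies to out-neighborhoods.

A present link has weight at least $1/n$, which gives the first part of (3). Each neighborhood size stochastically dominates $1+Z$ with $Z\sim\mathrm{Bin}(n-1,\varepsilon)$, and

$$\mathbb E\frac1{(1+Z)^2}\le\mathbb E\frac2{(1+Z)(2+Z)}\le\frac2{n(n+1)\varepsilon^2}.\qquad\blacksquare$$

## III. Convergence Analysis of SAB–TV

Assumptions 1–4 hold throughout this section. Let $\zeta_k^i=g_k^i-\nabla f_i(x_k^i)$, and let $\mathcal F_k$ be generated by the graphs and samples of the rounds before $k$. Both $\mathbf x_k$ and $\mathbf y_k-\boldsymbol\zeta_k$ are $\mathcal F_k$-measurable. The graphs from round $k$ onward are independent of $(\mathcal F_k,\boldsymbol\zeta_k)$.

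Put $\bar A_k=\mathbb EA_k$ and $\bar B_k=\mathbb EB_k$. By compactness, there are deterministic stochastic vectors $\phi_k$ with $\phi_{k+1}^{\mathsf T}\bar A_k=\phi_k^{\mathsf T}$. By (3), their entries are at most $M/n$.

The matrix $\bar B_k-\frac\delta n\mathbf 1\mathbf 1^{\mathsf T}$ is nonnegative and has column sums $1-\delta$. Iterating the equation

$$h_k=\phi_{k+1}+\Big(\bar B_k-\frac\delta n\mathbf 1\mathbf 1^{\mathsf T}\Big)^{\mathsf T}h_{k+1} \tag{4}$$

therefore gives a convergent series, which defines a nonnegative solution $h_k$. With $H_k=\mathbf 1^{\mathsf T}h_k$ and $\gamma_k=\alpha\delta H_k$, we have

$$0\le[h_k]_i\le\bar h:=\frac M{n\delta},\qquad 1\le H_k\le\frac M\delta,\qquad\alpha\delta\le\gamma_k\le\alpha M. \tag{5}$$

We follow the corrected average

$$z_k=\phi_k^{\mathsf T}\mathbf x_k-\alpha h_k^{\mathsf T}(\mathbf y_k-\boldsymbol\zeta_k).$$

The three main quantities are the optimality gap, the consensus error and the size of the tracker:

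$$X_k=\|z_k-x^*\|_{\mathbb E},\qquad D_k=\max_{i,j}\|x_k^i-x_k^j\|_{\mathbb E},\qquad Y_k=\max_i\|y_k^i\|_{\mathbb E}.$$

We also use $\Delta_k=\max_i\|x_{k+1}^i-x_k^i\|_{\mathbb E}$ and $U_k=\max_i\|x_k^i-z_k\|_{\mathbb E}$, together with the constants

$$\vartheta=1-\frac\delta2,\qquad G=\max_i\|\nabla f_i(x_0^i)\|,\qquad\bar\sigma=\sigma\sqrt{\frac{7M}\delta},\qquad\nu=\min\Big\{1,\frac M{n\delta}\Big\}.$$

**Proposition 1.** *For all $k\ge0$,*

$$D_{k+1}\le\vartheta D_k+2\alpha Y_k,\qquad\Delta_k\le D_k+\alpha Y_k,\qquad U_k\le D_k+\frac{\alpha M}\delta Y_k.$$

*Proof.* Cancel the common part of rows $i$ and $j$ of $A_k$. This gives

$$(A_k\mathbf x_k)^i-(A_k\mathbf x_k)^j=\sum_{u,v}c_{uv}(x_k^u-x_k^v),$$

where the coefficients $c_{uv}\ge0$ depend only on $A_k$ and sum to $1-\sum_u\min\{[A_k]_{iu},[A_k]_{ju}\}$. By Jensen's inequality, independence and (2), the second moment of this vector is at most $(1-\delta)D_k^2$. The first claim follows because $\sqrt{1-\delta}\le\vartheta$.

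Similarly, $\|(A_k\mathbf x_k)^i-x_k^i\|_{\mathbb E}\le D_k$, which gives the second claim. The third follows from (5) and $y_k^i-\zeta_k^i=\mathbb E[y_k^i\mid\mathcal F_k]$. ∎

**Proposition 2.** *For all $k\ge0$,*

$$Y_{k+1}\le\bar\sigma+L\Delta_k+M\Big[L(X_k+U_k)+2\vartheta^kG+2L\sum_{s=1}^k\vartheta^{k-s}\Delta_{s-1}\Big].$$

*Proof.* A vector $v$ with zero sum is a nonnegative combination of vectors $\mathbf e_i-\mathbf e_j$ with total coefficient $\|v\|_1/2$. Hence (2) gives $\mathbb E\|B_kv\|_1\le(1-\delta)\|v\|_1$. Also, $\|B_kv\|_1\le\|v\|_1$ always. For $\Phi_{k,s}=B_{k-1}\cdots B_s$, with $\Phi_{k,k}=I$, it follows that

$$\mathbb E\|\Phi_{k,s}v\|_1^2\le(1-\delta)^{k-s}\|v\|_1^2. \tag{6}$$

Split $\mathbf y_k=\mathbf y_k'+\mathbf y_k''$ into the parts driven by the exact gradients and by the noise.

*Gradient part.* Put $b_0^j=\nabla f_j(x_0^j)$ and $b_s^j=\nabla f_j(x_s^j)-\nabla f_j(x_{s-1}^j)$ for $s\ge1$. With $\pi_k=\Phi_{k,0}\mathbf 1/n$,

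$$\mathbf y_k'=\pi_k\sum_j\nabla f_j(x_k^j)^{\mathsf T}+\sum_{s=0}^k\sum_j\Phi_{k,s}(\mathbf e_j-\pi_s)(b_s^j)^{\mathsf T}.$$

Use $\sum_j\nabla f_j(x^*)=0$ in the first term. In the others, apply (6) conditionally on $\mathcal F_s$. This shows that the $\|\cdot\|_{\mathbb E}$-norm of $\frac1n\sum_j\|(\mathbf y_k')^j\|$ is at most the square bracket in the statement.

By (3) and Minkowski's inequality conditional on $\mathcal F_k$, every row of $B_k\mathbf y_k'$ has $\|\cdot\|_{\mathbb E}$-norm at most $M$ times that bracket. The increment $b_{k+1}^i$ adds at most $L\Delta_k$.

*Noise part.* We have

$$\mathbf y_k''=\boldsymbol\zeta_k+\sum_{s<k}\Phi_{k,s+1}(B_s-I)\boldsymbol\zeta_s.$$

Given all the graphs, the vectors $\zeta_s^j$ are orthogonal and have second moments at most $\sigma^2$. It remains to sum the expected squared coefficients in one row.

The times $s=k$ and $s=k-1$ contribute at most $2+M^2/n$. For $s\le k-2$, apply (3) to the factor $B_{k-1}$ and (6) to the rest. Each of the $n$ coefficients then contributes at most $4(M/n)^2(1-\delta)^{k-s-2}$. The total is at most $2+5M^2/(n\delta)\le7M/\delta$. ∎

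For the optimality gap, define the seminorm

$$W(\phi,\mathbf u)=\Big(\sum_i\phi_i\|u^i-\phi^{\mathsf T}\mathbf u\|_{\mathbb E}^2\Big)^{1/2},$$

and put $W_k=W(\phi_k,\mathbf x_k)\le D_k$. Set $V_k=X_k^2+6W_k^2$ if $\nu=1$, and $V_k=X_k^2$ otherwise.

**Proposition 3.** *If $\alpha ML\le1/2$, then for all $k\ge0$,*

$$\begin{aligned}V_{k+1}\le{}&(1-\mu\gamma_{k+1})V_k+C\mu\gamma_{k+1}\kappa^2\Big(U_k+D_k+\frac{\Delta_k}\delta\Big)^2\\&+C\frac{\alpha\nu}{\delta^2}(\gamma_k+\gamma_{k+1})(Y_k^2+\sigma^2)+6\nu\delta\Big(D_k+\frac{\alpha Y_k}\delta\Big)^2.\end{aligned}$$

*Proof.* Write $\gamma=\gamma_{k+1}$. Substitute (1) into $z_{k+1}$, and use (4) and $\mathbf 1^{\mathsf T}\mathbf y_k=\mathbf 1^{\mathsf T}\mathbf g_k$. The result is

$$z_{k+1}=z_k-\gamma\nabla f(z_k)-r_k+m^A-\alpha m^B-\alpha w^{\mathsf T}\boldsymbol\zeta_k, \tag{7}$$

where

$$\begin{aligned}r_k&=\frac\gamma n\sum_i\big(\nabla f_i(x_k^i)-\nabla f_i(z_k)\big)+\alpha\sum_i[h_{k+1}]_i\big(\nabla f_i(x_{k+1}^i)-\nabla f_i(x_k^i)\big),\\ m^A&=\phi_{k+1}^{\mathsf T}(A_k-\bar A_k)\mathbf x_k,\qquad m^B=h_{k+1}^{\mathsf T}(B_k-\bar B_k)\mathbf y_k,\\ w&=h_k-h_{k+1}+\frac{\delta H_{k+1}}n\mathbf 1.\end{aligned}$$

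Since $h_{k+1}\ge0$, we have $\|r_k\|_{\mathbb E}\le\gamma L(U_k+\Delta_k/\delta)$.

Let $m$ be the sum of the last three terms of (7). It has mean zero given $\mathcal F_k$. A gradient step of size $\gamma\le1/L$ contracts the distance to $x^*$ by the factor $1-\mu\gamma$. Therefore

$$X_{k+1}\le\big((1-\mu\gamma)^2X_k^2+\|m\|_{\mathbb E}^2\big)^{1/2}+\|r_k\|_{\mathbb E}.$$

Squaring and applying Young's inequality with parameter $\mu\gamma$ gives

$$\begin{aligned}X_{k+1}^2\le{}&(1-\mu\gamma)X_k^2+2\mu\gamma\kappa^2(U_k+\Delta_k/\delta)^2\\&+6\|m^A\|_{\mathbb E}^2+6\alpha^2\big(\|m^B\|_{\mathbb E}^2+\|w\|^2\sigma^2\big).\end{aligned} \tag{8}$$

The columns of $B_k$ are independent of each other and of $\mathbf y_k$. The entries of $B_k^{\mathsf T}h_{k+1}$ lie in $[0,\bar h]$. Using (4), we obtain

$$\|m^B\|_{\mathbb E}^2\le Y_k^2\,\bar h\sum_j[\bar B_k^{\mathsf T}h_{k+1}]_j\le Y_k^2\,\bar h\,(H_k+H_{k+1}). \tag{9}$$

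By (5), $\|w\|^2\le6\bar h(H_k+H_{k+1})$. Since $M/n\le\nu$,

$$\alpha^2\bar h(H_k+H_{k+1})\le\frac{\alpha\nu}{\delta^2}(\gamma_k+\gamma_{k+1}).$$

This accounts for the last term of (8).

It remains to bound $m^A$. If $\nu<1$, independence of the rows of $A_k$ gives

$$\|m^A\|_{\mathbb E}^2\le\sum_i[\phi_{k+1}]_i^2D_k^2\le\frac MnD_k^2=\nu\delta D_k^2,$$

and the claim follows.

If $\nu=1$, the variance decomposition and Jensen's inequality give

$$W(\phi_{k+1},A_k\mathbf x_k)^2+\|m^A\|_{\mathbb E}^2=\sum_i[\phi_{k+1}]_i\|(A_k\mathbf x_k)^i-\phi_k^{\mathsf T}\mathbf x_k\|_{\mathbb E}^2\le W_k^2.$$

Also, $W_{k+1}\le W(\phi_{k+1},A_k\mathbf x_k)+\alpha Y_k$. Hence

$$W_{k+1}^2+\|m^A\|_{\mathbb E}^2\le W_k^2+2\alpha Y_kD_k+\alpha^2Y_k^2\le W_k^2+\delta\Big(D_k+\frac{\alpha Y_k}\delta\Big)^2.$$

Add six times this inequality to (8), and use $W_k^2\le(1-\mu\gamma)W_k^2+\mu\gamma D_k^2$. ∎

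### A. Composite Relation

Suppose that $\alpha ML\le1/2$, and that a number $Q\ge\sigma$ satisfies $Y_k\le Q$ and $D_k\le8\alpha Q/\delta$. Proposition 1 gives

$$\Delta_k\le\frac{9\alpha Q}\delta,\qquad U_k\le\frac{9\alpha MQ}\delta. \tag{10}$$

Insert these bounds into Proposition 3, and use $\alpha\delta\le\gamma_{k+1}$ in its last term. For an absolute constant $C_1\ge1$, we get

$$V_{k+1}\le(1-\mu\gamma_{k+1})V_k+C_1\mu(\gamma_k+\gamma_{k+1})\beta Q^2,\qquad\beta=\frac{\alpha\nu}{\mu\delta^2}+\frac{\alpha^2\kappa^2M^2}{\delta^4}. \tag{11}$$

### B. Convergence Theorem

**Theorem 1.** *Let Assumptions 1–4 hold, with $\delta$ and $M$ as in Lemma 1. There is an absolute constant $c_0>0$ such that, if*

$$0<\alpha\le\frac{c_0\,\delta^2}{M^2\kappa L}, \tag{12}$$

*then for all $k\ge0$,*

$$\max_i\mathbb E\|x_k^i-x^*\|^2\le C\left[R^2e^{-\alpha\mu\delta k/2}+\frac{M^2}{\delta^4}\cdot\frac{\alpha\sigma^2}{n\mu}+\frac{M^3}{\delta^5}\,\kappa^2\alpha^2\sigma^2\right],$$

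*where $R=\max_i\|x_0^i-x^*\|+G/L+D_0/(\alpha L)$.*

*Proof.* Take $c_0=1/(2304C_1)$, and define

$$q=1-\frac{\alpha\mu\delta}4,\qquad F=\sqrt{128C_1\beta}\;\bar\sigma,\qquad\ell_k=3Rq^k+F,\qquad Q_k=6ML\ell_k+2\bar\sigma.$$

Then $\ell_{k+1}\ge q\ell_k$, $Q_{k+1}\ge qQ_k$ and $q\ge1-\delta/4$. Condition (12) gives $\mu\gamma_k\le\alpha ML\le1/2$ and $\beta M^2L^2\le2c_0$. Consequently,

$$C_1\beta Q_k^2\le144C_1c_0\ell_k^2+\frac{F^2}{16}\le\frac{\ell_k^2}8. \tag{13}$$

We prove by induction that

$$V_k\le\Big(1-\frac{\mu\gamma_k}4\Big)\ell_k^2,\qquad D_k\le\frac{8\alpha Q_k}\delta,\qquad Y_k\le Q_k. \tag{14}$$

At $k=0$, these bounds follow from $V_0\le7R^2$, $D_0\le\alpha LR$ and $Y_0\le G+\sigma$. Suppose that they hold up to time $k$.

*Consensus error.* By Proposition 1,

$$D_{k+1}\le\Big(1-\frac\delta4\Big)\frac{8\alpha Q_k}\delta\le\frac{8\alpha Q_{k+1}}\delta.$$

*Tracker.* We have $\vartheta^kG\le L\ell_k$ and

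$$\sum_{s=1}^k\vartheta^{k-s}Q_{s-1}\le\frac{Q_k}{q-\vartheta}\le\frac{4Q_k}\delta.$$

Proposition 2 and (10) then give

$$Y_{k+1}\le\bar\sigma+3ML\ell_k+\frac{90\alpha LM^2}{\delta^2}Q_k\le\frac34Q_k\le Q_{k+1}.$$

*Optimality gap.* By (11), (13) and $\mu\gamma_{k+1}\le1/2$,

$$V_{k+1}\le\Big[(1-\mu\gamma_{k+1})\Big(1-\frac{\mu\gamma_k}4\Big)+\frac{\mu(\gamma_k+\gamma_{k+1})}8\Big]\ell_k^2\le\Big(1-\frac{7\mu\gamma_{k+1}}8\Big)\ell_k^2.$$

Since $\ell_{k+1}^2\ge q^2\ell_k^2\ge(1-\mu\gamma_{k+1}/2)\ell_k^2$, this completes the induction.

Finally, (10) and (13) give $U_k\le9\sqrt\beta\,Q_k\le4\ell_k$. Hence $\|x_k^i-x^*\|_{\mathbb E}\le5\ell_k$. Squaring and using $\nu\le M/(n\delta)$ proves the theorem. ∎

To reach a target error $\eta$, take the largest $\alpha$ in (12) for which each noise term in Theorem 1 is at most $\eta/3$. This gives the following bound.

**Corollary 1.** *Let the agents start from a common point. With a suitable constant step-size, $\max_i\mathbb E\|x_k^i-x^*\|^2\le\eta$ for all*

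$$k\ge C\left[\frac{M^2\kappa^2}{\delta^3}+\frac{M^2}{\delta^5}\cdot\frac{\sigma^2}{n\mu^2\eta}+\frac{M^{3/2}}{\delta^{7/2}}\cdot\frac{\kappa\sigma}{\mu\sqrt\eta}\right]\log\Big(2+\frac{R^2}\eta\Big).$$

*For uniform weights, the square bracket is at most*

$$C\left[\frac{\kappa^2}{\varepsilon^5}+\frac1{\varepsilon^7}\cdot\frac{\sigma^2}{n\mu^2\eta}+\frac1{\varepsilon^5}\cdot\frac{\kappa\sigma}{\mu\sqrt\eta}\right].$$

The quantity $\sigma^2/(n\mu^2\eta)$ is the leading term for centralized stochastic gradient descent with $n$ samples per round.

**Remark 1.** Polynomial complexity does not require independence within a round. Suppose only that the rounds are independent and that each link has probability at least $\varepsilon$. This covers, for example, adding one uniformly random link per round.

Lemma 1 still holds with $(\delta,M)=(a\varepsilon,n)$, so $\nu=1$. In this case independence within a round was used only in (9), where the Cauchy–Schwarz inequality costs a factor $n$. The proof then goes through with $\nu$ replaced by $n$ in $\beta$ and with (12) divided by $n$. The first noise term becomes $n^2\alpha\sigma^2/(\mu\delta^3)$.

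## IV. Lower Bounds

In this section the weights are uniform and $p=1$. Base links have probability $1$, and extra links have probability $\varepsilon$. For given $n,L,\mu,\varepsilon$, an *instance* consists of costs satisfying Assumption 1, initial points, and a base sequence. With exact gradients, its mean-square rate is

$$\rho=\limsup_{k\to\infty}\Big(\max_i\mathbb E|x_k^i-x^*|^2\Big)^{1/k}.$$

By Theorem 1, a single step-size guarantees that SAB–TV satisfies

$$\rho\le1-\frac{\varepsilon^3}{Cn^2\kappa^2} \tag{15}$$

on every instance. Theorems 2 and 3 use the costs

$$f_i(x)=\frac\chi2(x-t_i)^2,\qquad\chi\in[\mu,L],\qquad\sum_it_i=0, \tag{16}$$

for which $x^*=0$. We write $\tau=\alpha\chi$.

### A. Optimality of the Exponent

Random links make the network mix at a rate of order at least $\varepsilon$. Optimization loses two further powers of $\varepsilon$.

**Theorem 2.** *There is an absolute constant $\kappa_0$, and for each $n\ge6$ a constant $C_n$, with the following property. If $\kappa\ge\kappa_0$, then for every $\varepsilon\in(0,1]$ and $\alpha>0$ there is an instance on which SAB–TV has $\rho\ge1-C_n\varepsilon^3$.*

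*Proof.* By enlarging $C_n$, we may assume that $\varepsilon$ is small in terms of $n$. With the costs (16), and after dividing $\mathbf y$ by $\chi$, the iteration is

$$\mathbf x^+=A\mathbf x-\tau\mathbf y,\qquad\mathbf y^+=B\mathbf y+\mathbf x^+-\mathbf x. \tag{17}$$

The subspace $\mathcal U=\{\mathbf 1^{\mathsf T}\mathbf x=\mathbf 1^{\mathsf T}\mathbf y\}$ is invariant. Each of its points is an admissible initial state, obtained by taking $t=\mathbf x_0-\mathbf y_0$. Since $\tau\mathbf y=A\mathbf x-\mathbf x^+$, the number $\rho$ is also the mean-square rate of the pair $(\mathbf x,\mathbf y)$.

*Step 1: a slow network.* In every round, take the base links $1\to i$ and $i\to n$ for all $i$. The expected state follows (17) with matrices $\bar A,\bar B$ that are polynomial in $\varepsilon$.

At $\tau=0$, the spectrum of this map on $\mathcal U$ consists of the spectrum of $\bar A$ and that of $\bar B$ on zero-sum vectors. At $\varepsilon=0$, both matrices are triangular with exactly one diagonal entry equal to $1$. Thus $1$ is a simple eigenvalue at $(\tau,\varepsilon)=(0,0)$. It continues to a real analytic eigenvalue $\lambda(\tau,\varepsilon)$.

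Stochasticity gives $\lambda(0,\varepsilon)=1$. At $\varepsilon=0$, agent $1$ receives nothing, and $x^1-\tau y^1/(1-1/n+\tau)$ is conserved. Hence $\lambda(\tau,0)=1$ as well. It follows that $|\lambda-1|\le C_n'\tau\varepsilon$ near the origin. Starting from the corresponding eigenvector, Jensen's inequality gives

$$\rho\ge\lambda^2\ge1-2C_n'\tau\varepsilon. \tag{18}$$

*Step 2: an unstable network.* Put $s=\sqrt\tau\le1$ and $N=\lceil6/s\rceil$. Arrange six agents in two directed chains, each with positions $\mathsf a\to\mathsf b\to\mathsf c$. The other agents have no base links and start with zero state. The base sequence repeats the following stage.

1. For $N$ rounds, use the two chains, and exchange the two middle agents after each round.
2. For $N$ rounds, use only self-loops.
3. Exchange the first and last agents within each chain.

Consider the dynamics without extra links, on the invariant subspace where the two chains hold opposite states. With $\hat y=sy$, a round of part 1 acts on the positions of the first chain by

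$$\begin{aligned}x_{\mathsf a}^+&=x_{\mathsf a}-s\hat y_{\mathsf a},&\hat y_{\mathsf a}^+&=\tfrac12\hat y_{\mathsf a}+s(x_{\mathsf a}^+-x_{\mathsf a}),\\ x_{\mathsf b}^+&=-\tfrac12(x_{\mathsf a}+x_{\mathsf b})+s\hat y_{\mathsf b},&\hat y_{\mathsf b}^+&=-\tfrac12(\hat y_{\mathsf a}+\hat y_{\mathsf b})+s(x_{\mathsf b}^++x_{\mathsf b}),\\ x_{\mathsf c}^+&=\tfrac12(x_{\mathsf b}+x_{\mathsf c})-s\hat y_{\mathsf c},&\hat y_{\mathsf c}^+&=\hat y_{\mathsf c}+\tfrac12\hat y_{\mathsf b}+s(x_{\mathsf c}^+-x_{\mathsf c}).\end{aligned}$$

Write this map as $T(s)=T_0+sT_1+O(s^2)$. The matrix $T_0$ has a semisimple double eigenvalue $1$, and its other eigenvalues are $\pm\frac12$. It conserves

$$x_{\mathsf a}\qquad\text{and}\qquad Z=\hat y_{\mathsf c}+\tfrac13(\hat y_{\mathsf b}-\hat y_{\mathsf a}).$$

Its powers converge to a projection $\Pi$ onto the plane

$$x_{\mathsf b}=x_{\mathsf c}=-\tfrac13x_{\mathsf a},\qquad\hat y_{\mathsf a}=\hat y_{\mathsf b}=0.$$

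By first-order perturbation of a semisimple eigenvalue [19, Ch. II], $T(s)$ is block diagonal after a change of basis $I+O(s)$. Its block on this plane is $I+s\Pi T_1\Pi+O(s^2)$, and the powers of the other block decay uniformly. Therefore $T(s)^N\to\exp(6\Pi T_1\Pi)\Pi$ as $s\to0$.

On the plane, one round leaves $x_{\mathsf a}$ unchanged and adds $-\frac29sx_{\mathsf a}+O(s^2)$ to $Z$. So in the limit, part 1 ends on the plane with $\hat y_{\mathsf c}=Z':=Z-\frac43x_{\mathsf a}$. Part 2 tends to the map $(x,\hat y)\mapsto(x-6\hat y,\hat y)$. After part 3, the pair $(x_{\mathsf a},Z)$ has become

$$\begin{pmatrix}-\frac13x_{\mathsf a}-6Z'\\[2pt]-\frac13Z'\end{pmatrix}=\begin{pmatrix}\frac{23}3&-6\\[2pt]\frac49&-\frac13\end{pmatrix}\begin{pmatrix}x_{\mathsf a}\\ Z\end{pmatrix}.$$

This matrix has trace $22/3$ and determinant $1/9$, so it has a simple real eigenvalue above $7$. By continuity, the map of a whole stage has a real eigenvalue above $7$ whenever $\tau\le\tau_0$, for an absolute constant $\tau_0\in(0,1]$.

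If also $\tau\ge\tau_1:=(28n^2\varepsilon)^2$, a stage has no extra link with probability at least $1-2Nn^2\varepsilon\ge1/2$. Starting from the eigenvector, the second moment after $j$ stages is at least a positive multiple of $(49/2)^j$. Thus $\rho>1$ whenever $\tau\in[\tau_1,\tau_0]$.

*Step 3: covering all step-sizes.* Set $\kappa_0=3/\tau_0$.

- If $\alpha L\le\tau_1$, apply (18) with $\chi=L$.
- If $\alpha L>\tau_1$ and $\alpha\mu\le\tau_0$, some $\chi\in[\mu,L]$ gives $\tau\in[\tau_1,\tau_0]$, and Step 2 applies.
- Otherwise $\alpha L\ge3$. Take $\chi=L$ and no base links. A round without extra links has probability at least $1/2$ and multiplies $\mathbf y$ by $1-\alpha L\le-2$. Hence $\rho\ge2$. ∎

### B. Separation from Push-Sum Methods

Push-sum methods compute $v_{k+1}=B_kv_k$ from $v_0=\mathbf 1$. They use the estimates $x_k^i=u_k^i/v_k^i$, where

$$\mathbf u_{k+1}=B_k\mathbf u_k-\alpha_k\Gamma_k\mathbf y_k. \tag{19}$$

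With the tracker of (1), the choice $\Gamma_k=B_k$ gives Push-DIGing, and $\Gamma_k=I$ gives ADD-OPT and S-ADDOPT. Stochastic gradient-push has $\Gamma_k=B_k$ and $\mathbf y_k=\mathbf g_k$.

For $n\ge3$, let $\mathbb H$ be the strongly connected graph with links $i\to i+1$ for $i<n$ and $i\to1$ for all $i$.

**Lemma 2.** *Let $m\le n-2$. Suppose that in rounds $k-m,\dots,k-1$ the base graph is $\mathbb H$ and no extra link enters the last $m$ agents. Then $v_k^n\le n(2/3)^m$.*

*Proof.* Consider a path through these rounds that ends at agent $n$. Tracing it backward shows that each step starts at an agent $j\ge2$ and goes to $j$ or $j+1$. Such steps have total weight at most $2/3$, because $j$ also sends to agent $1$. Every entry in row $n$ of $B_{k-1}\cdots B_{k-m}$ is therefore at most $(2/3)^m$. The entries of $v_{k-m}$ sum to $n$. ∎

The hypothesis on extra links holds with probability at least $1-m^2n\varepsilon$. Since $v_k/n$ is the vector $\pi_k$ in the bounds of [1], [5], those bounds can remain superpolynomial after perturbation. For push-sum methods, the imbalance slows the algorithm itself.

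**Theorem 3.** *Let $n\ge3$, $\kappa\ge2$ and $\varepsilon\le1/(5n)$. For each of Push-DIGing and ADD-OPT, and for every constant step-size, there is an instance with strongly connected base graphs and exact gradients on which*

$$\rho\ge1-36n^2e^{-n/5}.$$

For $\kappa=2$ and $\varepsilon=1/(5n)$, SAB–TV guarantees $\rho\le1-1/(Cn^5)$ by (15).

*Proof.* Suppose first that $\alpha L<18n^2e^{-n/5}$. Take complete graphs, $f_i(x)=Lx^2/2$ and a common nonzero initial point. Both methods reduce to gradient descent, so $\rho=(1-\alpha L)^2$ and the claim holds.

Otherwise, use the costs (16) and a base sequence of period $P>n$. It consists of $P-1$ copies of $\mathbb H$ followed by the complete graph, which resets $v$ to $\mathbf 1$. With $\mathbf r=\mathbf y/\chi-\mathbf x$, the iteration is

$$\mathbf u^+=B\mathbf u-\tau\Gamma(\mathbf x+\mathbf r),\qquad\mathbf r^+=B\mathbf r+(B-I)\mathbf x,\qquad\mathbf x=\operatorname{diag}(v)^{-1}\mathbf u.$$

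Without extra links, one period acts on $(\mathbf u,\mathbf r)$ by a $2n\times2n$ matrix $T(\tau)$. Its trace is a polynomial of degree $P$ in $\tau$. By nonnegativity and Lemma 2, the absolute value of the leading coefficient is

$$\operatorname{tr}\big(\Gamma_{P-1}\operatorname{diag}(v_{P-1})^{-1}\cdots\Gamma_0\operatorname{diag}(v_0)^{-1}\big)\ge\prod_{k<P}\frac1{nv_k^n}\ge n^{-2P}\Big(\frac32\Big)^{(n-2)(P-n)}.$$

By Chebyshev's theorem, a monic polynomial of degree $P$ has modulus at least $2(l/4)^P$ somewhere on every interval of length $l$. Apply this on $[\alpha\mu,\alpha L]$, whose length is at least $\alpha L/2$. For some $\chi\in[\mu,L]$, the spectral radius of $T(\tau)$ is then at least $c_n\Lambda^P$, where $c_n>0$ does not depend on $P$ and

$$\Lambda=\frac{\alpha L\,(3/2)^n}{18n^2}>e^{n/5}.$$

A period has no extra link with probability at least $(1-\varepsilon)^{n^2P}\ge e^{-2nP/5}$. Choose $P$ so large that $c_n^2\Lambda^{2P}e^{-2nP/5}>1$.

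The sum $\mathbf 1^{\mathsf T}\mathbf r$ is conserved, so it vanishes on a dominant eigenvector of $T(\tau)$. The real and imaginary parts of this eigenvector are thus admissible initial states. From one of them, the second moment of $(\mathbf u,\mathbf r)$ has growth rate above $1$. Since

$$\|\mathbf u_k\|_1\le n\|\mathbf x_k\|_1,\qquad\|\mathbf r_k\|_1\le\|\mathbf r_0\|_1+2\sum_{s<k}\|\mathbf x_s\|_1,$$

we conclude that $\rho>1$. ∎

Theorem 3 uses rare long runs without extra links. With noisy gradients and sparser perturbations, push-sum methods also fail on typical runs.

**Theorem 4.** *Let the base graph be $\mathbb H$ in every round. Take $f_1(x)=\frac12(x-1)^2$, $f_i=0$ for $i>1$, independent standard Gaussian gradient noise, and $\mathbf u_0=0$. Put*

$$m=\big\lfloor\min\{n-2,\,(10n\varepsilon)^{-1/2}\}\big\rfloor.$$

*Run any of the methods (19) with deterministic step-sizes satisfying $\alpha/(k+1)\le\alpha_k\le\alpha$ for some $\alpha>0$. Then, for every $T\le(3/2)^{m/3}/(3n)$,*

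$$\mathbb P\Big(\max_i|x_T^i-x^*|\le\tfrac1{10}\Big)\le\tfrac15.$$

The required time is thus $e^{\Omega(\sqrt n)}$ for $\varepsilon=n^{-2}$, and $e^{\Omega(n)}$ for $\varepsilon=n^{-3}$. On the same problem, SAB–TV reaches this accuracy with probability at least $9/10$ in polynomial time. This follows from Corollary 1 with $\kappa=n$ and $\eta=1/(1000n)$, and Markov's inequality.

*Proof.* Here $x^*=1$. Let $\mathcal E$ be the event that no extra link enters the last $m$ agents during the last $\min\{m,T\}$ rounds before time $T$. Then $\mathbb P(\mathcal E)\ge9/10$.

*Case 1: $T<m$.* On $\mathcal E$, no information from agent $1$ has reached agent $n$. Given the graphs, $x_T^n$ is a centered Gaussian variable. Whatever its variance, it lies in $[0.9,1.1]$ with probability below $1/10$.

*Case 2: $T\ge m$ and $\alpha_{T-1}\ge n^2(2/3)^m$.* The noise $\zeta_{T-1}^n$ enters $x_T^n$ with a coefficient of modulus at least $\alpha_{T-1}/(nv_T^n)$. On $\mathcal E$, this is at least $1$ by Lemma 2. Given all the other randomness, $x_T^n$ lies in $[0.9,1.1]$ with probability at most $0.2/\sqrt{2\pi}<1/10$.

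*Case 3: $T\ge m$ and $\alpha_{T-1}<n^2(2/3)^m$.* Then $\alpha T^2\le T^3n^2(2/3)^m\le1/(27n)$. Every agent sends a share of at least $1/n$ to agent $1$, so $v_k^1\ge1$ for all $k$.

Let $J=\max_{k\le T}\mathbb E\|\mathbf u_k\|_1$. For $k\le T$ we have $\mathbb E\|\mathbf g_k\|_1\le J+2n$, and hence $\mathbb E\|\mathbf y_k\|_1\le(2k+1)(J+2n)$. Summing (19) gives $J\le\alpha T^2(J+2n)$, so $J\le1/13$. The event in the theorem requires $u_T^1\ge0.9$, which has probability below $1/10$ by Markov's inequality. ∎

## V. Conclusions

A small number of random links gives SAB–TV polynomial complexity on every sequence of directed graphs, with no change to the algorithm. The cubic dependence of its linear rate on the link probability is optimal for fixed network size. The standard push-sum methods can remain exponentially slow under the same perturbation, so avoiding the division by a Perron estimate brings an exponential advantage.

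Our analysis requires the base sequence to be fixed in advance and every link to have positive probability. We do not claim that the powers of $M$ and $\kappa$, or the exponents in the noise terms, are optimal. Adaptive adversaries and geographically restricted perturbations remain open.

## References

[1] D. T. A. Nguyen, D. T. Nguyen, and A. Nedić, "Distributed stochastic optimization with gradient tracking over time-varying directed networks," arXiv:2305.00629, 2023.

[2] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

[3] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[4] F. Saadatniaki, R. Xin, and U. A. Khan, "Decentralized optimization over time-varying directed graphs with row and column-stochastic matrices," *IEEE Trans. Autom. Control*, 2020.

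[5] A. Nedić, D. T. A. Nguyen, and D. T. Nguyen, "AB/Push-Pull method for distributed optimization in time-varying directed networks," arXiv preprint, 2022.

[6] A. Nedić and A. Olshevsky, "Stochastic gradient-push for strongly convex functions on time-varying directed graphs," *IEEE Trans. Autom. Control*, 2016.

[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[8] C. Xi, R. Xin, and U. A. Khan, "ADD-OPT: Accelerated distributed directed optimization," *IEEE Trans. Autom. Control*, 2018.

[9] M. I. Qureshi, R. Xin, S. Kar, and U. A. Khan, "S-ADDOPT: Decentralized stochastic first-order optimization over directed graphs," *IEEE Control Syst. Lett.*, 2021.

[10] B. Charron-Bost, M. Függer, and T. Nowak, "Approximate consensus in highly dynamic networks: The role of averaging algorithms," arXiv:1408.0620, 2014.

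[11] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[12] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the Push-Pull method for decentralized optimization over digraphs," arXiv:2506.18075, 2025.

[13] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," *SIAM J. Optim.*, 2025.

[14] Y. Ma, X. Wang, W. Yao, and J. Zhang, "FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs," arXiv:2605.06328, 2026.

[15] F. Wang, Y. He, S. Alghunaim, and K. Yuan, "On the limits of stochastic Push-Pull over time-varying digraphs," arXiv:2610.32422, 2026.

[16] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

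[17] M. Dinitz, J. T. Fineman, S. Gilbert, and C. Newport, "Smoothed analysis of dynamic networks," *Distrib. Comput.*, 2018.

[18] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. Springer, 1981.

[19] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
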